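# A SIMPLEX METHOD FOR RANDOM OBJECTIVE FUNCTIONS AND UNRELIABLE VERIFICATION ORACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear optimization over a finite set of integer vectors when the objective coefficients are independent and have regular densities, for instance normal, uniform or exponential ones. Suppose that a verifier tells the best vertex from the second best for all but a sufficiently small, inverse-polynomial fraction of objective functions. We prove that this verifier, feasibility tests and one solved random instance suffice to solve a new random instance with high probability. The algorithm is a simplex method, and its expected running time is polynomial in the dimension and in the range of the variables. Inverse-polynomial accuracy is necessary.

We also prove that, for a lattice polytope in $[0,k]^n$ and an objective uniform in $[-1,1]^n$, the expected distance from the minimizer to the maximizer is at most $(k+1)n/2$. This is best possible when $k\le 2n-1$ and $(k+1)n$ is even. Deza, Manoussakis and Onn conjectured the same bound for the diameter, but for $k\ge15$ and large $n$ it can fail for individual objective functions.

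**Key words:** simplex method, verification oracle, average-case complexity, lattice polytope, normal fan.

## 1. Introduction and formulation of the main results

Let $S\subset\mathbb Z^n$ be a finite set with at least two elements, and let $P$ be its convex hull. We consider the problem

$$\max\{c^Tx: x\in S\}. \tag{1.1}$$

An integer $\Delta$ with $\|x-x'\|_\infty\le\Delta$ for all $x,x'\in S$ is given. By $u_i$ we denote the number of values of the $i$th component on the vertices of $P$. A *simplex method* is an algorithm which reaches an optimal vertex along edges of $P$.

Chubanov [6] showed that an exact test of optimality, together with feasibility tests, yields a simplex method with at most $\sum_i(u_i-1)$ steps. So recognizing an optimal solution is, up to pseudopolynomial factors, as hard as finding one. This is a statement about the worst case. It leaves open the possibility that optimal solutions are easy to recognize on nearly all instances and still hard to find on nearly all instances.

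We call a random vector $c$ *$\varphi$-regular* if its components are independent and each $c_i$ has a unimodal density $f_i$, with distribution function $F_i$, such that

$$F_i(1-F_i)\le f_i\le\varphi. \tag{1.2}$$

The standard normal distribution, the exponential distribution with mean 1, the uniform distribution on $[0,1]$, and their translates satisfy (1.2) with $\varphi=1$.

For almost every $c$, the vertices of $P$ have distinct objective values. Let $x^1(c)$ be the best vertex and $x^2(c)$ the second best. A *verifier* is any measurable function $V(c,x)$ with values "yes" and "no". A vector $c$ is *good* if the vertices have distinct values and

$$V(c,x^1(c))=\text{yes},\qquad V(c,x^2(c))=\text{no}.$$

Otherwise $c$ is *bad*. The *error* of $V$ is the probability that $c$ is bad. Nothing is assumed about the location of the bad vectors or about the answers for other solutions. We count arithmetic operations, comparisons and roundings of real numbers as elementary operations.

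**Theorem 1.1.** *Let $c^0$ and $c$ be independent samples from the same $\varphi$-regular distribution, and let $0<\delta<1$. Let $V$ be a verifier whose error is at most*

$$\frac{\delta^2}{10^4\,\varphi\, n^4\Delta^{11}}. \tag{1.3}$$

*There is a randomized algorithm which, given $c^0$, $x^1(c^0)$ and $c$, finds with probability at least $1-\delta$ a path of at most $\sum_i(u_i-1)$ edges of $P$ from $x^1(c^0)$ to $x^1(c)$. The expected number of calls to $V$, feasibility tests and elementary operations is polynomial in $n$, $\Delta$, $\varphi$ and $1/\delta$. If $\Delta=1$, no feasibility tests are needed.*

A *non-uniform* algorithm may use polynomially many constants which depend on the feasible set and on the distribution, but not on $c$.

**Corollary 1.1.** *Let $S_n\subseteq\{0,1\}^n$ be arbitrary sets with at least two elements, and let the objectives be $\varphi$-regular for a fixed $\varphi$. For non-uniform polynomial-time algorithms, the following are equivalent:*

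*(a) for every polynomial $p$, some algorithm solves (1.1) with probability at least $1-1/p(n)$;*

*(b) for every polynomial $p$, some algorithm is a verifier with error at most $1/p(n)$.*

*Proof.* Given (a), compare $x$ with the computed solution. Given (b), apply Theorem 1.1 with $\delta=1/(2p)$, and stop the algorithm after $2p$ times the bound on its expected running time. It fails with probability at most $1/p$. This remains true for some fixed choice of $c^0$, $x^1(c^0)$ and the internal randomness. ∎

The corollary applies, for example, to the traveling salesman problem with independent uniform costs, and to the maximum cut problem with normal weights (the Sherrington–Kirkpatrick model).

The solved instance may also come from a weak heuristic. If the heuristic succeeds with probability $\rho$, we start from its answers on $N$ independent samples and keep the best feasible output. This fails with probability at most $(1-\rho)^N+N\delta$.

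The error bound (1.3) cannot be replaced by a small constant, or even by $(\log n)/\sqrt n$:

**Proposition 1.1.** *Let the objectives be standard normal and let $1\le r\le n/2$. Consider any algorithm with the input of Theorem 1.1 which accesses $S$ only through $V$ and at most $q$ feasibility tests. There are a set $S\subseteq\{0,1\}^n$ and a verifier with error at most $\sqrt{r/n}$ for which it fails with probability at least $1/4-(q+1)2^{-r}$.*

Next we ask how long a simplex path has to be when the objective is random. We write $\mathrm{dist}$ for the distance in the 1-skeleton of $P$.

**Theorem 1.2.** *Let $P\subseteq[0,k_1]\times\dots\times[0,k_n]$ be a lattice polytope and let $c$ be uniform in $[-1,1]^n$. Then*

$$\mathbb E\,\mathrm{dist}\big(x^1(c),x^1(-c)\big)\le\frac12\sum_{i=1}^n(k_i+1).$$

For $k\le2n-1$, Deza, Manoussakis and Onn [9, Theorem 3.2] constructed a lattice zonotope in $[0,k]^n$ with $\lfloor(k+1)n/2\rfloor$ pairwise non-parallel generators. Any two opposite vertices of it are at that distance. So Theorem 1.2 is exact for these $k$ whenever $(k+1)n$ is even.

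They also conjectured that no lattice polytope in $[0,k]^n$ has diameter above $\lfloor(k+1)n/2\rfloor$ [9, Conjecture 3.3]. Theorem 1.2 proves the bound $(k+1)n/2$ on average. The next theorem shows that the averaging cannot be dropped.

**Theorem 1.3.** *Let $k\ge15$ and $\epsilon>0$. For all sufficiently large $n$, there is a lattice polytope in $[0,k]^n$ such that*

$$\mathrm{dist}\big(x^1(c),x^1(-c)\big)\ge\Big(\frac{k+1}2+\frac1{12}\Big\lfloor\frac{k-1}{14}\Big\rfloor-\epsilon\Big)n$$

*for almost all $c\in(1/2,1)^n$. For $k=15$, a distance greater than $(k+1)n/2$ occurs already for $n=353$.*

For binary problems, the worst-case equivalence of verification and optimization is due to Schulz [16]. The reductions in [6, 16] need exact answers for specially constructed objective functions, so a verifier with an arbitrarily small error can mislead them. From [6] we take the path which changes one coefficient at a time, and the idea of recovering an edge from nearby boundary points of a normal cone. Such paths also occur in the work of van Hoesel and Wagelmans [11] on postoptimality analysis. Our Lemma 3.2 is a two-parameter variant of the isolation arguments in [2, 14, 15].

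Ben-David, Chor, Goldreich and Luby [3] reduce average-case search to average-case decision, but they change the problem by adding hash constraints. Theorem 1.1 keeps both the feasible set and the distribution. Algorithms which certify optimality on most random instances were discussed by Bandeira [1].

The diameter of a lattice polytope in $[0,k]^n$ is at most $kn$, by Kleinschmidt and Onn [13]. This was lowered to $kn-\lceil n/2\rceil$ for $k\ge2$ by Del Pia and Michini [8], and to $kn-\lceil2n/3\rceil-(k-3)$ for $k\ge3$ by Deza and Pournin [10]. Small cases of the conjecture of [9] were confirmed in [5, 10].

Counting the cones met by a random segment is a standard tool for the shadow vertex algorithm; see [7, 12]. To obtain the exact constant in Theorem 1.2, we replace the segment by a billiard trajectory. The proof of Theorem 1.3 uses a Minkowski summand whose vertices are visited in a prescribed order on a cone of objectives. Black [4] uses a summand with a similar role to obtain exponential monotone diameters.

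## 2. Notation and normal fans

The unit vectors are $e_1,\dots,e_n$. The expression $[\,\cdot\,]$ equals 1 if the enclosed statement is true, and 0 otherwise. A vector $y$ is *generic* if $y^Tw\ne0$ for all nonzero $w\in\mathbb Z^n$. Almost all vectors are generic.

The *normal cone* of a face of $P$ is the set of vectors $y$ which are maximized at every point of that face. The normal cone of a $d$-dimensional face has dimension $n-d$. In particular, the normal cone of an edge lies in the hyperplane orthogonal to the edge and separates the cones of its endpoints. For these facts and the next two lemmas, see also [17].

**Lemma 2.1.** *The function $t\mapsto\max_{x\in P}(y+te_i)^Tx$ is convex and piecewise linear. Between its breakpoints, its slope is the $i$th component of any maximizer. Hence it has at most $u_i-1\le\Delta$ breakpoints.*

*Proof.* It is the maximum of the affine functions $y^Tx+tx_i$ over the vertices $x$. ∎

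**Lemma 2.2.** *Let $P=P_1+\dots+P_r$, where edges of different summands are never parallel. For generic $y$ and $y'$, the distance between their maximizers in $P$ is at least the sum of the corresponding distances in the summands.*

*Proof.* The face of $P$ which maximizes a linear function is the sum of the faces of the summands which maximize it. So each vertex of $P$ is uniquely a sum of vertices of the summands. Along an edge of $P$, exactly one of these vertices changes, and it moves along an edge. ∎

## 3. A simplex method with an unreliable verifier

Put

$$\eta=\frac{\delta}{500\,\varphi n^2\Delta^9},\qquad \tau=\frac{\eta}{2\Delta^2}.$$

Choose $\omega$ uniformly in $[0,\tau)$. The elements of $\omega+\tau\mathbb Z$ are called *grid points*.

The algorithm has $n$ phases. In phase $i$ it moves along the line

$$y(t)=(c_1,\dots,c_{i-1},\,t,\,c^0_{i+1},\dots,c^0_n)$$

from $t=c_i^0$ to $t=c_i$. Let $\sigma$ be the sign of $c_i-c_i^0$. Grid points are always scanned in the direction $\sigma$. The verifier is called only at grid points of this line and of $n-1$ parallel lines. This restriction will let us control its mistakes.

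**Procedure 3.1.**

Input: a phase $i$, the current solution $x$, and a grid point $t$.

Output: the next solution.

1. For each $j\ne i$, scan the grid points $s$ with $|s-t|\le\eta\Delta$. Let $t_j$ be the first one with $V(y(s)+\eta e_j,\,x)=\text{no}$.
2. Let $q_j$ be the fraction with denominator at most $\Delta$ which is nearest to $(t-t_j)/\eta$. Put $q_i=1$.
3. Let $v$ be the primitive integer vector which is a positive multiple of $\sigma q$.
4. Return $x+\lambda v$ for the largest $\lambda\in\{1,\dots,\Delta\}$ with $x+\lambda v\in S$. If $\Delta=1$, return $x+v$ without a test.

**Algorithm 3.1.**

Input: $c^0$, $x^1(c^0)$ and $c$.

Output: a sequence of solutions.

1. Set $x:=x^1(c^0)$.
2. For $i=1,\dots,n$, scan the grid points $t$ between $c_i^0$ and $c_i$. Whenever $V(y(t),x)=\text{no}$, replace $x$ by the output of Procedure 3.1.
3. Return the successive values of $x$.

The algorithm stops with failure if a step cannot be carried out, or if a phase calls Procedure 3.1 more than $\Delta$ times.

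Put $\gamma=3\eta\Delta^2$. The *breakpoints* of a phase are those of Lemma 2.1 for the line $y(t)$. We consider three conditions, each required in every phase $i$:

(A) No breakpoint lies within distance $2\eta\Delta$ of $c_i^0$ or of $c_i$.

(B) At each breakpoint, only two vertices have a value within $\gamma$ of the maximum.

(C) For every grid point $s$ between $c_i^0$ and $c_i$, the vectors $y(s)$ and $y(s)+\eta e_j$, $j\ne i$, are good.

**Lemma 3.1.** *Under (A), (B) and (C), Algorithm 3.1 almost surely returns a path of at most $\sum_i(u_i-1)$ edges from $x^1(c^0)$ to $x^1(c)$.*

*Proof.* Almost surely, two vertices with the same $i$th component have different values on the whole line $y(t)$. So the maximizer is unique and constant between breakpoints. We show by induction that the algorithm keeps track of it.

As long as $x$ is the maximizer, the answer is "yes" by (C). Let $t^*$ be the next breakpoint before $c_i$, let $x'$ be the maximizer after it, and put $z=x'-x$. By (B), the segment $[x,x']$ is an edge. Also $1\le\sigma z_i\le\Delta$.

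Changing the objective by at most $3\eta\Delta$ in the $\ell_1$-norm changes the difference between the values of two vertices by at most $\gamma$. So, by (B), $x$ and $x'$ are the two best vertices for every objective within this distance of $y(t^*)$.

Let $t$ be the first grid point after $t^*$. Every grid point $s$ with $|s-t|\le\eta\Delta$ satisfies $|s-t^*|\le2\eta\Delta$. By (A), it lies between $c_i^0$ and $c_i$. Hence the queries at $y(t)$ and in Procedure 3.1 are made at good vectors for which $x$ is best or second best. All of them are answered correctly. In particular, the procedure is called at $t$.

On the line $y(s)+\eta e_j$, the vertex $x'$ overtakes $x$ at

$$s_j=t^*-\eta z_j/z_i.$$

The first grid point after $s_j$ is at distance less than $\eta\Delta+\tau$ from $t$. Since $\eta\Delta$ is a multiple of $\tau$, this distance is at most $\eta\Delta$. So this grid point is $t_j$. The numbers $t-t^*$ and $t_j-s_j$ have the same sign, and their absolute values are less than $\tau$. Therefore

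$$\Big|\frac{t-t_j}{\eta}-\frac{z_j}{z_i}\Big|<\frac\tau\eta=\frac1{2\Delta^2}.$$

Distinct fractions with denominators at most $\Delta$ differ by at least $1/\Delta^2$. Thus $q_j=z_j/z_i$, and $v$ is a positive multiple of $z$. The last point of $S$ on the ray from $x$ in the direction $v$ is $x'$, so the procedure returns $x'$.

The bound on the length follows from Lemma 2.1. ∎

**Lemma 3.2.** *The probability that (A) or (B) fails is at most $200\,n^2\Delta^9\eta\varphi$.*

*Proof.* The breakpoints of phase $i$ are independent of $c_i^0$ and $c_i$, and there are at most $\Delta$ of them. So (A) fails with probability at most $8n\Delta^2\eta\varphi$.

Suppose that (B) fails at a breakpoint $t^*$ of phase $i$. There are optimal vertices $x,x'$ with $x_i\ne x_i'$, and a third vertex $x''$ within $\gamma$ of the maximum. Put $z=x'-x$ and $w=x''-x$. Three vertices are never collinear, and $z_i\ne0$. Hence

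$$D=z_iw_j-z_jw_i\ne0$$

for some $j\ne i$.

Fix $i$ and $j$, and condition on the components of $y(t)$ other than the $i$th and the $j$th. For a point $a$ in the projection of $S$ to these two coordinates, define

$$L_a(t,s)=a_it+a_js+\max\Big\{\sum_{l\ne i,j}y_l\xi_l:\ \xi\in S,\ \xi_i=a_i,\ \xi_j=a_j\Big\}.$$

Let $a,a',a''$ be the projections of $x,x',x''$. At the point $(t^*,y_j)$ we have $L_{a'}=L_a$ and $-\gamma\le L_{a''}-L_a\le0$. On the other hand,

$$z_i(L_{a''}-L_a)-w_i(L_{a'}-L_a)=Ds+\mathrm{const}.$$

Since $|D|\ge1$, the component $y_j$ lies in an interval of length at most $\gamma\Delta$ which is determined by $a,a',a''$.

There are at most $(\Delta+1)^6\le64\Delta^6$ triples and at most $n^2$ pairs $i,j$. So (B) fails with probability at most $64n^2\Delta^7\gamma\varphi=192\,n^2\Delta^9\eta\varphi$. ∎

**Lemma 3.3.** *If $V$ has error $\varepsilon$, then (C) fails with probability at most $4n\eta\varphi+4n^2\varepsilon/\tau$.*

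*Proof.* Call a value $a$ of the $j$th component *safe* if $f_j(a+\eta)\ge f_j(a)/2$. The superlevel sets of $f_j$ are intervals. Hence the probability of an unsafe value is at most

$$2\int\max\{f_j(a)-f_j(a+\eta),\,0\}\,da\le2\eta\varphi.$$

So all components of $c^0$ and $c$ are safe, except with probability at most $4n\eta\varphi$.

Fix a phase $i$ and $j\ne i$. We bound the expected number of grid points $s$ between $c_i^0$ and $c_i$ for which $y_j$ is safe and $y(s)+\eta e_j$ is bad. We use three facts:

- Averaging over $\omega$ turns the sum over grid points into $\tau^{-1}\int ds$.
- A given $s$ lies between $c_i^0$ and $c_i$ with probability $2F_i(s)(1-F_i(s))\le2f_i(s)$, independently of the other components.
- Restricted to safe values of $y_j$, the variable $y_j+\eta$ has density at most $2f_j$.

The expected number is therefore at most $4/\tau$ times the integral of $f_1\cdots f_n$ over the bad vectors, that is, at most $4\varepsilon/\tau$. The same bound holds for the line $y(s)$ itself. There are $n^2$ lines in total. ∎

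**Proof of Theorem 1.1.** By Lemmas 3.1–3.3 and (1.3), the probability of failure is at most

$$204\,n^2\Delta^9\eta\varphi+\frac{8n^2\Delta^2\varepsilon}{\eta}\le0.41\,\delta+0.4\,\delta<\delta.$$

By (1.2), $\mathbb E|c_i-c_i^0|=\int2F_i(1-F_i)\le2$. So the main loop scans at most $2n/\tau$ grid points in expectation. Procedure 3.1 is called $O(n\Delta)$ times. Each call takes $O(n\Delta^3)$ verifications, at most $\Delta$ feasibility tests, and polynomially many elementary operations. These bounds hold for any initial solution and any answers of $V$. ∎

## 4. The expected distance between opposite optima

For an edge $E$ of $P$, let $z^E$ be the difference of its endpoints. Let $W_E$ be the intersection of its normal cone with $[-1,1]^n$. Put

$$a_E=\frac{\mathrm{vol}_{n-1}(W_E)}{2^{n-1}\|z^E\|_2}.$$

**Lemma 4.1.** *For each $i$,*

$$\sum_Ea_E(z_i^E)^2\le k_i,\qquad\sum_{E\parallel e_i}a_E|z^E_i|\le1.$$

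*Proof.* Choose a uniformly random line parallel to $e_i$ through the cube. Projecting $W_E$ along $e_i$ shows that the line meets $W_E$ with probability $a_E|z_i^E|$. Almost surely it meets no normal cone of dimension less than $n-1$.

By Lemma 2.1, each intersection with a set $W_E$ raises the $i$th component of the maximizer by $|z_i^E|$, and the total rise is at most $k_i$. Taking expectations gives the first inequality.

The sets $W_E$ with $E\parallel e_i$ lie in the hyperplane $y_i=0$. Almost surely the line meets at most one of them. This gives the second inequality. ∎

Let $\psi$ be the function of period 4 with $\psi(\theta)=\theta$ on $[-1,1]$ and $\psi(\theta)=2-\theta$ on $[1,3]$. Choose $\theta$ uniformly in the torus $(\mathbb R/4\mathbb Z)^n$, and put

$$y(t)=\big(\psi(\theta_1+t),\dots,\psi(\theta_n+t)\big),\qquad0\le t\le2.$$

This is a billiard trajectory in the cube. The point $y(0)$ is uniform, and $y(2)=-y(0)$. Below, $\xi$ is uniform in $\{-1,1\}^n$.

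**Lemma 4.2.** *Almost surely, the maximizers of $y(t)$ form a walk in the 1-skeleton of $P$. Its expected length is $\sum_Ea_E\,\mathbb E|\xi^Tz^E|$.*

*Proof.* The torus consists of $2^n$ cubes, one for each vector $\xi$ of signs of $\psi'$. Each of them is mapped isometrically onto $[-1,1]^n$. So the preimage of $W_E$ consists of $2^n$ congruent flat pieces, with normal vectors $(\xi_iz^E_i)_i$.

The trajectory is the image of the segment $\theta+t\mathbf 1$, $0\le t\le2$. Almost surely this segment avoids any given finite union of polytopes of dimension at most $n-2$, and its endpoints avoid all the pieces. So the maximizer changes only when the trajectory crosses the relative interior of some $W_E$, and then it moves along $E$.

A flat piece of volume $A$ with unit normal $\nu$ is met by the segment $2A|\nu^T\mathbf 1|/4^n$ times in expectation. Summing over the $2^n$ pieces gives $a_E\,\mathbb E|\xi^Tz^E|$. ∎

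**Proof of Theorem 1.2.** Let $z$ be an integer vector with at least two nonzero components. We claim that

$$\mathbb E|\xi^Tz|\le\tfrac12\|z\|_2^2.$$

If $\|z\|_2^2$ equals 2 or 3, the left-hand side equals $1$ or $3/2$, respectively. If $\|z\|_2^2\ge4$, the left-hand side is at most $\|z\|_2\le\frac12\|z\|_2^2$.

If instead $z$ is an integer vector parallel to $e_i$, then $\mathbb E|\xi^Tz|=|z_i|\le\frac12(z_i^2+|z_i|)$.

By Lemmas 4.1 and 4.2, the expected length of the walk is thus at most

$$\frac12\sum_i\Big(\sum_Ea_E(z_i^E)^2+\sum_{E\parallel e_i}a_E|z_i^E|\Big)\le\frac12\sum_i(k_i+1).\qquad∎$$

## 5. Objective functions for which the bound fails

A generator $e_a+e_b$ of a zonotope uses two units of width and contributes one step. We will replace some of these generators by two steps each, neither of which is parallel to a coordinate axis.

Let $m\ge1$, $T=2m$ and $n=6T+5$. Define

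$$h_t=e_{6t},\qquad p_t=e_{6t-3}+e_{6t+3}\qquad(1\le t\le T),$$

$$r_t=e_{6t+1}-e_{6t+3},\qquad r_t'=e_{6t+3}-e_{6t+5},\qquad g_t=\sum_{s=1}^t(h_s+p_s)\qquad(0\le t\le T).$$

Let $G$ be the convex hull of the following points, to which we assign *ranks*:

- $g_t-r_t$ and $g_t-r_t'$, of rank $2t$, for $0\le t\le T$;
- $g_{t-1}+h_t$ and $g_{t-1}+p_t$, of rank $2t-1$, for $1\le t\le T$.

Let $B$ be the set of the $7n-28$ pairs $(a,b)$ of indices with $1\le b-a\le7$. Obtain $B'$ from $B$ by deleting the $2m$ pairs $(6t-3,6t+3)$ and the $m$ pairs $(6t,6t+6)$ with $t$ odd. Let $o_i=\max\{8-i,0\}$, and put

$$Q=o+G+\sum_{(a,b)\in B'}[0,e_a+e_b].$$

We use $Q$ only for *decreasing* objectives, meaning $y_1>\dots>y_n$. For these, put

$$\pi_t=y^Tp_t,\qquad\mu_t=\min\{y^Tr_t,\,y^Tr_t'\}>0.$$

Let $d_l$ be the best value of a point of rank $l$ minus the best value of a point of rank $l-1$. Then

$$d_{2t-1}=\max\{y_{6t},\pi_t\}+\mu_{t-1},\qquad d_{2t}=\min\{y_{6t},\pi_t\}-\mu_t. \tag{5.1}$$

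**Convention.** When $t$ is fixed, explicit numerical subscripts of $y$ and $e$ are counted from $6t$. For example, $\pi_t=y_{-3}+y_3$.

**Lemma 5.1.** *If a decreasing objective is maximized over $G$ at an edge, then the ranks of its endpoints differ by at most one. The edge is not parallel to a unit vector, nor to $e_a+e_b$ for any $(a,b)\in B$.*

*Proof.* We show that $d_{l+1}\ge0$ implies $d_l>0$. For odd $l$ this is clear from (5.1). Let $l=2t$ and $\mu=\mu_t$. From $y_1-y_3\ge\mu$, $y_3-y_5\ge\mu$ and $\pi_{t+1}=y_3+y_9$ we obtain

$$y_0-\mu>y_6+\mu,\qquad\pi_t-\mu>2(y_6+\mu),$$

$$2(y_0-\mu)>\pi_{t+1}+\mu,\qquad\pi_t-\mu>\pi_{t+1}+\mu.$$

If $d_{2t+1}\ge0$, then $y_6+\mu\ge0$ or $\pi_{t+1}+\mu\ge0$. In either case $d_{2t}>0$.

It follows that the maximizers have at most two ranks, and these are consecutive. Up to sign and a shift of indices, the possible directions of the edge are

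$$e_1-2e_3+e_5,\quad e_{-3}-e_0+e_3,\quad e_{-5}+e_3,\quad e_{-3}+e_5,\quad 2e_{-3}-e_{-1}+e_3,\quad e_{-3}-e_1+2e_3,$$

$$e_{-5}-e_{-3}+e_0,\quad e_{-3}-e_{-1}+e_0,\quad e_0-e_1+e_3,\quad e_0-e_3+e_5.$$

Each of them has either three nonzero components, or two whose indices differ by 8. ∎

**Lemma 5.2.** *If $y$ is generic and decreasing, then its maximizer $x$ over $Q$ satisfies $14\ge x_1\ge\dots\ge x_n\ge0$.*

*Proof.* Extend $y$ by $+\infty$ to nonpositive indices and by $-\infty$ to indices greater than $n$. Consider the vector

$$\bar x=o+\sum_{(a,b)\in B}[y_a+y_b>0]\,(e_a+e_b).$$

Its $i$th component is the number of integers $b$ with $1\le|b-i|\le7$ and $y_i+y_b>0$. So $0\le\bar x_i\le14$.

We call the difference between components $i$ and $i+1$ the *gap* $i$. Comparing the two counts term by term gives

$$\bar x_i-\bar x_{i+1}\ge[y_{i-7}+y_i>0]-[y_{i+1}+y_{i+8}>0]\ge0.$$

Consequently, if $y_a+y_b>0>y_{a'}+y_{b'}$, then gap $i$ of $\bar x$ is at least one whenever

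$$\max\{a'-1,\,b'-8\}\le i\le\min\{a+7,\,b\}. \tag{5.2}$$

We will show that passing from $\bar x$ to $x$ lowers only gaps of this kind, each by at most one.

Let $g$ be the maximizer over $G$, and let $\rho$ be its rank. By the proof of Lemma 5.1, $d_l>0$ for $l\le\rho$ and $d_l<0$ for $l>\rho$. Let $\alpha_t,\beta_t\in\{0,1\}$ indicate whether $h_t$ and $p_t$, respectively, occur in $g$. For odd $t$, let $\chi_t=[y_{6t}+y_{6t+6}>0]$. Then $x-\bar x=v+w$, where

$$v=g-\sum_t\big(\alpha_th_t+[\pi_t>0]\,p_t\big),\qquad w=\sum_{t\text{ odd}}\big((\alpha_t-\chi_t)h_t+(\alpha_{t+1}-\chi_t)h_{t+1}\big).$$

*The vector $v$.* By (5.1), $\beta_t=[\pi_t>0]$ unless $\rho=2t-1$. So $v$ is zero or is given by one of the first four rows of the table below.

If $\rho=2t$, then

$$y_{-3}+y_3-\mu_t>0>y_3+y_9+\mu_t.$$

This follows from $d_{2t}>0>d_{2t+1}$, or from the extension of $y$ when $t=0$ or $t=T$. Substituting $\mu_t=y_1-y_3$ gives the inequalities in row 1. Substituting $\mu_t=y_3-y_5$ gives those in row 2.

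In row 3, $0<d_{2t-1}=\pi_t+\mu_{t-1}\le y_{-5}+y_3$. In row 4, $0>d_{2t}=\pi_t-\mu_t\ge y_{-3}+y_5$.

*The vector $w$.* If $\alpha_t=1$, then either $d_{2t}>0$, or $g=g_{t-1}+h_t$ and $d_{2t-1}=y_0+\mu_{t-1}$. In both cases $y_0+\mu_{t-1}>0$. In the same way, $\alpha_t=0$ implies $y_0-\mu_t<0$. Since $2\mu_{t-1}<y_{-5}-y_0$ and $2\mu_t<y_0-y_5$, we get

$$\alpha_t=1\ \Rightarrow\ y_{-5}+y_0>0,\qquad\alpha_t=0\ \Rightarrow\ y_0+y_5<0. \tag{5.3}$$

For odd $t$, apply (5.3) to $t$ and to $t+1$. This shows that $\alpha_t\ge\chi_t\ge\alpha_{t+1}$, and that the nonzero terms of $w$ are as in rows 5 and 6.

| Row | Case | Term | $(a,b)$ | $(a',b')$ | Gaps lowered |
|---|---|---|---|---|---|
| 1 | $g=g_t-r_t$ | $-e_1+e_3$ | $(-3,3)$ | $(1,9)$ | $1,\ 2$ |
| 2 | $g=g_t-r_t'$ | $-e_3+e_5$ | $(-3,5)$ | $(3,9)$ | $3,\ 4$ |
| 3 | $g=g_{t-1}+p_t$, $\pi_t<0$ | $e_{-3}+e_3$ | $(-5,3)$ | $(-3,3)$ | $-4,\ 2$ |
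| 4 | $g=g_{t-1}+h_t$, $\pi_t>0$ | $-e_{-3}-e_3$ | $(-3,3)$ | $(-3,5)$ | $-3,\ 3$ |
| 5 | $\alpha_t=1$, $\chi_t=0$ | $e_0$ | $(-5,0)$ | $(0,6)$ | $-1$ |
| 6 | $\alpha_{t+1}=0$, $\chi_t=1$ | $-e_6$ | $(0,6)$ | $(6,11)$ | $6$ |

All indices in the table are counted from $6t$. In each row, $y_a+y_b>0>y_{a'}+y_{b'}$, and the lowered gaps satisfy (5.2).

The two gaps lowered by $v$ are distinct and have residues in $\{1,2,3,4\}$ modulo 6. The gaps lowered by the terms of $w$ are distinct and have residues 5 or 0. So no gap is lowered twice, and $x$ is nonincreasing. Finally, no term raises the first component or lowers the last one. ∎

Let $X$ be the set of maximizers over $Q$ of generic decreasing objectives. Let $P_m$ be the convex hull of all coordinate permutations of the elements of $X$. By Lemma 5.2, $P_m$ is a lattice polytope in $[0,14]^n$.

**Lemma 5.3.** *No edge of $P_m$ is parallel to a unit vector. For generic $c\in(1/2,1)^n$, the maximizers of $c$ and $-c$ over $P_m$ are at distance at least $7n-28+m$.*

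*Proof.* Let $y$ be decreasing. By Lemma 5.2 and the rearrangement inequality, a permutation of an element of $X$ can maximize $y$ only if it is that element itself. Every vertex of $Q$ which maximizes $y$ belongs to $X$, as a small perturbation of $y$ shows. Hence $y$ has the same optimal face in $P_m$ and in $Q$.

Each element of $X$ is uniquely a sum of $o$, a vertex of $G$ and endpoints of the segments. Define its *potential* as the rank of that vertex plus the number of nonzero endpoints used. Give each of its permutations the same potential.

Consider an edge of $P_m$. Suppose first that the relative interior of its normal cone contains a vector with distinct components. After a permutation, the edge is the optimal face of $Q$ for a decreasing objective. By Lemma 5.1, only one summand changes along it. So the potential changes by at most one, and the edge is not parallel to a unit vector.

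Otherwise the normal cone lies in a hyperplane $y_a=y_b$, and the edge is parallel to $e_a-e_b$. The transposition of $a$ and $b$ fixes the normal cone. It therefore maps the edge to itself and exchanges its endpoints. So the endpoints have the same potential.

Finally, sort $c$ and $-c$. In both cases $\mu_t<1/4$ for all $t$. By (5.1), the maximizer of $-c$ has potential 0, and the maximizer of $c$ has potential

$$2T+|B'|=4m+(7n-28-3m)=7n-28+m.\qquad∎$$

**Proof of Theorem 1.3.** Write $k-1=14a+b$ with $0\le b\le13$. Index the coordinates by the grid $\{1,\dots,12m+5\}^a\times\{0,1\}^b$, and let $N$ be its size. Take the Minkowski sum of:

- a copy of $P_m$ on each grid line in the first $a$ directions;
- a segment $[0,e_u+e_v]$ for each grid line $\{u,v\}$ in the last $b$ directions;
- the cube $[0,1]^N$.

The sum is a lattice polytope in $[0,k]^N$. Two grid lines share at most one point, and only the cube has edges parallel to unit vectors. So Lemma 2.2 applies. By Lemma 5.3, for generic $c\in(1/2,1)^N$ the distance between the maximizers of $c$ and $-c$ is at least

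$$N\Big(a\Big(7+\frac{m-28}{12m+5}\Big)+\frac b2+1\Big)=N\Big(\frac{k+1}2+a\,\frac{m-28}{12m+5}\Big).$$

For $k=15$ and $m=29$, we get $N=353$ and a distance of at least $2825>8\cdot353$.

In general, choose $m$ so that the last term in parentheses is within $\epsilon/2$ of $a/12$. In a large dimension, take a product of copies of this polytope, and use a unit cube for the remaining coordinates, of which there are fewer than $N$. ∎

## 6. Conclusions

For regular random objectives and variables of polynomial range, one solved instance and feasibility tests turn a sufficiently accurate verifier into a simplex method. We have not determined the accuracy needed. For binary problems with normal objectives and a small constant failure probability, an error of order $n^{-4}$ can be tolerated, whereas an error of order $(\log n)/\sqrt n$ cannot. As in [6], the running time is polynomial in $\Delta$, not in $\log\Delta$.

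For lattice polytopes in $[0,k]^n$, we have found the largest possible expected distance between opposite optima when $k\le2n-1$ and $(k+1)n$ is even. The worst case remains undetermined. As $n$ and then $k$ tend to infinity, Theorem 1.3 and [13] place the ratio of the largest diameter to $kn$ between $85/168$ and 1.

## Appendix

**Proof of Proposition 1.1.** Choose $s\in\{0,1\}^r$ uniformly. Let $S=\{0,x^s\}$, where $x^s=(1,\dots,1,s)$. Put $A=c_1+\dots+c_{n-r}$. The verifier accepts $0$ if $A<0$, and accepts any other vector if $A>0$. It does not depend on $s$.

Up to a null set, a vector $c$ is bad only if $A$ and $c^Tx^s$ have different signs. This has probability at most

$$\frac1\pi\arctan\sqrt{\frac r{n-r}}\le\sqrt{\frac rn}.$$

With probability $1/4$, we have $x^1(c^0)=0$ and $x^1(c)=x^s$. Run the algorithm on $c^0$, $0$ and $c$, and answer the feasibility tests as if $S=\{0\}$. This run is independent of $s$. So $x^s$ occurs among its at most $q$ tests, or as its output, with probability at most $(q+1)2^{-r}$. If this does not happen, the run is the same as with the true feasibility tests, and it does not output $x^s$.

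Thus the probability of failure, averaged over $s$, is at least $1/4-(q+1)2^{-r}$. The same bound holds for some fixed $s$. ∎
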